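# Vertices Without Faces: Learning a Simplex from Any Mixture of Its Faces

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge and Zou showed how to solve non-negative matrix factorization (NMF) when the data are drawn uniformly from a subset-separable family of faces of a simplex. Their algorithm finds the faces and intersects them, and it needs a number of samples exponential in the dimension of the faces. We ask whether the faces have to be found at all. We show that the simplex can be computed in polynomial time from moments of order at most 12, for *every* distribution on faces that uses each vertex with inverse-polynomial probability. The faces may have any dimension, and there may be so many that none is sampled twice. With a larger constant in place of 12, the result extends to all mixtures of Dirichlet distributions in which the parameter of each vertex takes a bounded number of values. This gives algorithms for topic models with arbitrarily correlated supports, short documents and no anchor words. For uniform weights on faces, we also show that subset separability is precisely the condition for *exact* recovery from a finite sample, and we achieve exact recovery in polynomial time.

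## 1 Introduction

An admixture is a convex combination of a few hidden sources. If the $r$ sources are the rows of $W\in\mathbb R^{r\times m}$, a data point has the form $x=W^\top a$ for a probability vector $a$, and $n$ data points form a matrix $M=AW$. Recovering $W$ from $M$ is the NMF problem. Often a data point uses only some of the sources, so it lies on a face of the simplex spanned by the rows of $W$. Which sources occur together can be hard to model.

**Example 1.** In the focused topic model (Williamson et al., 2010), a document selects a set of topics and then draws Dirichlet proportions on that set. Real topics can require or exclude one another, so we would like to assume nothing about the law of the set.

**Example 2.** A corpus may merge a few unlabeled collections that share their topics but have different Dirichlet priors. The prior of the corpus is then a mixture of Dirichlet distributions.

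Ge and Zou (2015) studied the model that picks a random face and then a uniform point on it. They call a family of faces *subset-separable* if every vertex is an intersection of some of them. Suppose there are $k$ such faces, each with at most $d$ vertices and probability at least $p_{\min}$. Their Face-Intersect algorithm then succeeds with about $((4d)^d+kr^2)/p_{\min}$ samples. Locating faces is inherently limited: when the face is a random half of the vertices, polynomially many samples are unlikely to include two from the same face. This raises our question. *Can the vertices be computed efficiently whatever the distribution of the face is?*

The other guarantees we know restrict this distribution. Subspace recovery (Hardt and Moitra, 2013) needs a face holding more than a $d/r$ fraction of the data. Bhattacharyya and Kannan (2020) need latent points near every vertex. The weaker geometric conditions of Huang et al. (2016) and Abdolali and Gillis (2021) give identifiability, but their algorithms are not known to run in polynomial time. For dictionary learning, Awasthi and Vijayaraghavan (2018) allow arbitrary sparse supports, provided enough samples have random supports. Third moments suffice for a single Dirichlet or uniform law (Anandkumar et al., 2012; Anderson et al., 2013) and for normalized infinitely divisible laws (Arabshahi and Anandkumar, 2017). Those methods rely on $a$ being a normalized vector of independent variables, which fails for a general mixture of faces.

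**Our Results** We answer the question positively with the Normal-Span algorithm. Its time and sample complexity do not depend on the dimension, number or individual probabilities of the faces, and it does not need subset separability. It uses only moments of constant order, so it works with documents of constant length and with large Gaussian noise. It also handles every Dirichlet mixture with boundedly many parameter values per vertex. To our knowledge, no polynomial-time algorithm was known for general full-rank $W$ even in Example 2 with two collections.

In Ge and Zou's model we further show that exponentially many samples are needed before the hypothesis of Face-Intersect holds. In contrast, polynomially many samples give the exact factorization in polynomial time under subset separability, and no finite number does without it.

**Organization** Section 2 explains the idea and Section 3 defines the model. Section 4 gives the algorithm and the main result, Theorem 4.1. Sections 5 and 6 describe the two halves of the analysis, and Section 7 returns to Ge and Zou's model. All proofs are in the appendix.

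## 2 Geometric intuition

Work for a moment in the unknown coordinates $a$. Call $(a,\xi)$ a *normal pair* if $a$ lies on a face and $\xi$ is orthogonal to the linear span of that face. Equivalently, $a_i\xi_i=0$ for every $i$. The matrices $\xi a^\top$ of normal pairs span the matrices with zero diagonal. The orthogonal complement of this span consists of the matrices that have every vertex as an eigenvector. So one linear space of matrices determines the vertices, and we never need a list of faces.

Moments reveal normal pairs through integration by parts. Let $t$ be uniform on $[0,1]$. Take a polynomial $\phi$ that is orthogonal to all quartics and has $\phi(0)=\phi(1)=\phi'(1)=0$ and $\phi'(0)=-1$. For every quartic $g$,
$$\mathbb E[g\phi]=\mathbb E[g\phi']=0,\qquad \mathbb E[g\phi'']=g(0).$$
Thus a test polynomial can imitate evaluation at an endpoint. No test polynomial can imitate evaluation at an interior point in this way, because $\mathbb E[(t^2(1-t)^2\phi')']=0$ for all $\phi$. We show that both statements extend to high dimensions with bounded degree, since they can be proved along one edge direction at a time.

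Integration by parts and annihilating differential operators have been used to recover supports from moments by Batenkov (2009), Lasserre and Putinar (2015) and Bréhard et al. (2019), and these are the works closest to ours in technique. They look for a polynomial vanishing on the whole boundary, which for a simplex has degree at least $r$. Using points together with normal directions is an idea from the theory of $D$-modules, where such pairs form the characteristic variety. Here it keeps the degree independent of $r$.

**Conventions** Throughout, $2\le r\le m$, and $W^j$ is the $j$-th row of $W$. As in Ge and Zou, $W$ is *$\alpha$-robust* if its rows have norm at most 1 and $\sigma_r(W)\ge\alpha$. Our faces are their "facets". An estimate is *$\epsilon$-close* to $W$ if, after a permutation, each row has Euclidean error at most $\epsilon$. For a polynomial or differential operator, $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. We write $(b)_k=b(b+1)\cdots(b+k-1)$. Running time counts arithmetic operations, and we ignore exponentially small errors in eigenvector computations.

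## 3 Dirichlet mixtures with few levels

For nonzero $\beta\in[0,\infty)^r$, let $\mathrm{Dir}(\beta)$ be the law of $g/\sum_i g_i$. Here the $g_i$ are independent $\mathrm{Gamma}(\beta_i)$ variables, and $g_i=0$ when $\beta_i=0$. With $|\beta|=\sum_i\beta_i$,
$$\mathbb E_\beta[a^\kappa]=\frac{\prod_i(\beta_i)_{\kappa_i}}{(|\beta|)_{|\kappa|}},\qquad \mathbb E_\beta[aa^\top]=\frac{\beta\beta^\top+\operatorname{diag}\beta}{|\beta|(|\beta|+1)}.\tag{1}$$

**Definition 3.1 ($(q,B,\rho)$-mixture).** Let $B\ge1$ and $\rho>0$. Draw a random nonzero vector $\beta$, and then draw $a\sim\mathrm{Dir}(\beta)$. This is a $(q,B,\rho)$-mixture if, for every $i$:

1. $\beta_i$ takes at most $q$ values, called the *levels* of $i$, all in $\{0\}\cup[1/B,B]$;
2. $\Pr[\beta_i>0]\ge\rho$.

The levels are unknown, may differ between vertices, and need not be separated. The joint law of $\beta$ is arbitrary, so there can be $q^r$ components.

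**Example.** Levels $\{0,1\}$ give the *uniform face model*, in which $a$ is uniform on a random face $S$ with an arbitrary law. This contains Ge and Zou's model. Example 1 has one nonzero level per vertex. Example 2 with $q$ collections has at most $q$ levels per vertex.

Without a bound on the number of levels, no fixed order of moments is enough, even under subset separability.

**Proposition 3.2.** Let $2\le p\le r$ and let $W$ have rank $r$. There is a different simplex $W'$, and mixtures on $W$ and $W'$ with levels in $\{0,1,\dots,p\}$, whose data points have the same moments up to order $p-1$. Both mixtures give positive probability to all faces with $r-1$ vertices, so both are subset-separable.

## 4 Robust algorithm for arbitrary mixtures of faces

Put $\Lambda=2mB/(\alpha\rho)$. In Theorem 4.1 and its proof, implicit constants depend only on $q$.

**Theorem 4.1.** For every $q$ there are constants $\omega$ and $C$ with the following property. Let $W$ be $\alpha$-robust, let $a$ be a $(q,B,\rho)$-mixture, and let $0<\epsilon<1$. Suppose we are given $r,B,\alpha,\rho$ and the moments of $x=W^\top a$ up to order $\omega$, each with error at most $(\epsilon/\Lambda)^C$. Then Normal-Span runs in time polynomial in $\Lambda/\epsilon$, and with probability at least $0.98$ its output is $\epsilon$-close to $W$. One may take:

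- $\omega=12$ in the uniform face model;
- $\omega=16$ if every vertex has a single nonzero level;
- $\omega=12p$ if all levels lie in $\{0,1,\dots,p\}$.

By Proposition 3.2, the last order is optimal up to the factor 12.

**Corollary 4.2.** Under the same assumptions on $W$ and $a$, polynomial time and polynomially many independent observations give an $\epsilon$-close estimate with probability at least $0.95$ in each of these settings.

1. Each data point is moved adversarially by at most $(\epsilon/\Lambda)^{C'}$, for a suitable constant $C'$.
2. Each data point receives independent $N(0,\Sigma)$ noise with $\Sigma$ known. The cost is then also polynomial in $\|\Sigma\|$.
3. The rows of $W$ are topics, and for each $x$ we see only $\omega$ independent words drawn from $x$.

The algorithm uses even constants $D\ge K\ge2$ and a constant $N>K$, chosen in Lemmas 5.1 and 6.1. The moment order is $\omega=N+D$. After dimension reduction, the data point is a vector $y\in\mathbb R^r$.

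**Definition 4.3 (operators and symbols).** Let $\mathcal L$ be the span of the *monomial operators* $y^\kappa\partial^\gamma$ with $|\gamma|\le K$ and $|\kappa|\le|\gamma|+D$. The *symbol* of $L=\sum_\gamma p_\gamma(y)\partial^\gamma\in\mathcal L$ is
$$\sigma_L(y,\zeta)=\sum_{|\gamma|=K}p_\gamma(y)\zeta^\gamma.$$
In particular, operators of order less than $K$ have symbol zero.

A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on polynomials in $(y,\zeta)$ of degree at most $2K+D$, with $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[g^2]\ge0$ whenever this is defined. This is the usual semidefinite relaxation of an expectation; see Barak et al. (2015) for its use in dictionary learning.

> **Algorithm 1: Normal-Span**
>
> 1. Let $U\in\mathbb R^{m\times r}$ hold the top eigenvectors of the estimate of $\mathbb E[xx^\top]$. Put $y=U^\top x$, and let $\hat{\mathbb E}$ denote its estimated moments.
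> 2. Draw a standard Gaussian $r\times r$ matrix $G$. Put $H=c_0G/(10r)$, where $c_0=\alpha/\big(2r^2(rB+N+1)^2\big)$.
> 3. Minimize $\|H-\tilde{\mathbb E}[\zeta y^\top]\|_F^2$, to additive error $\delta$, over polynomials $f(y)$ of degree at most $N$ and pseudo-expectations $\tilde{\mathbb E}$ such that:
>    - (C1) $|\hat{\mathbb E}[Lf]-\tilde{\mathbb E}[\sigma_L]|\le\delta$ for every monomial operator $L$;
>    - (C2) $|\tilde{\mathbb E}[\langle y,\zeta\rangle y_k]|\le\delta$ for every $k$;
>    - (C3) the coefficients of $f$ and the values of $\tilde{\mathbb E}$ on monomials lie in $[-R,R]$.
> 4. Compute the eigenvectors $\hat v_j$ of $H-\tilde{\mathbb E}[\zeta y^\top]$. Scale each to have inner product 1 with $\hat{\mathbb E}[yy^\top]^{-1}\hat{\mathbb E}[y]$. Output $\hat W^j=U\hat v_j$.

The parameters $1/\delta$ and $R$ are sufficiently large powers of $\Lambda/\epsilon$.

For the analysis write $y=Va$, where $V=U^\top W^\top$ has columns $v_j$. Let $u_1,\dots,u_r$ be the dual basis. Accurate moments ensure two properties (Appendix D), which we assume in Sections 5 and 6:
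$$\|V^{-1}\|\le2/\alpha,\qquad |\hat{\mathbb E}[Lf]-\mathbb E[Lf]|\le\delta/4.\tag{2}$$
The second holds for all monomial operators $L$ and all $f$ allowed by (C3).

The substitution $y=Va$, $\xi=V^\top\zeta$ preserves $\mathcal L$, symbols, and the pairing $\langle y,\zeta\rangle=\langle a,\xi\rangle$. It changes coefficient norms by a factor $\Lambda^{O(1)}$. Moreover, $\zeta y^\top=\sum_{i,j}\xi_ia_j\,u_iv_j^\top$. The spaces
$$\mathcal O=\operatorname{span}\{u_iv_j^\top:i\ne j\},\qquad \mathcal D=\{V\operatorname{diag}(\lambda)V^{-1}:\lambda\in\mathbb R^r\}$$
are orthogonal complements, because $\langle u_iv_j^\top,v_ku_k^\top\rangle=\delta_{ik}\delta_{jk}$. Let $\mathcal C$ be the convex set of matrices $\tilde{\mathbb E}[\zeta y^\top]$ that are feasible in Step 3.

**Our approach** We show that $\mathcal C$ is a good substitute for the unknown space $\mathcal O$.

- **Ruling out false normals.** Differential identities shared by all mixture components force $\mathcal C$ to lie close to $\mathcal O$.
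- **Finding the true normals.** Test polynomials in two of the coordinates $a_i$ show that $\mathcal C$ contains a ball of $\mathcal O$.
- **Finding the vertices.** The residual in Step 4 is therefore close to a random element of $\mathcal D$, whose eigenvectors are the vertices.

## 5 Ruling out false normals

Call $L$ an *annihilator* if $\mathbb E[Lf]=0$ for every polynomial $f$. Constraint (C1) forces $\tilde{\mathbb E}[\sigma_L]$ to be small for each annihilator, although the algorithm never computes one. Put
$$\tau_{ij}=a_ia_j(\xi_i-\xi_j).$$

**Lemma 5.1.** For every $q$ there are even $D\ge K\ge2$ such that, for every $(q,B,\rho)$-mixture and all $i\ne j$, some annihilator $L_{ij}\in\mathcal L$ has symbol $\tau_{ij}^K$ and $\|L_{ij}\|_1\le\Lambda^{O(1)}$. One may take $K=D=2$ for a single nonzero level per vertex, and $K=D=2p$ for levels in $\{0,\dots,p\}$.

In the uniform face model the operator is $f\mapsto\partial(a_i^2a_j^2\,\partial f)$, where $\partial=\partial_i-\partial_j$. It vanishes on a face that omits $i$ or $j$, and it integrates to zero on a face that contains both. This is why the law of the face does not matter.

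**Theorem 5.2.** Every $Z\in\mathcal C$ satisfies $\|P_{\mathcal D}Z\|_F\le\Lambda^{O(1)}\delta^{1/K}$. The bound does not depend on $R$.

## 6 Finding the true normals

Fix $i\ne j$ and put $t=a_i/(a_i+a_j)$. For large $n$, the function $(1-t)^n$ is concentrated near $a_i=0$, and its highest derivative dominates the others. It would be a good test function, except that its degree grows with the accuracy. We show that a polynomial of fixed degree can take its place.

Let $\Theta=[0,\infty)^q\times(0,\infty)^q$. A point $\theta\in\Theta$ lists, with repetitions, the levels $b$ of $i$ and the nonzero levels $c$ of $j$. Write $\mathbb E_{b,c}$ for expectation over $t\sim\mathrm{Beta}(b,c)$, where $t=0$ if $b=0$. Put
$$\mathcal I=\{(k,l):0\le k\le K,\ 0\le l\le k+K+D\}.$$
Let $J_\theta(\phi)$ be the vector of all numbers $\mathbb E_{b,c}[t^l\phi^{(k)}(t)]$, with $(k,l)\in\mathcal I$ and $b,c$ from the two lists. Let $\mathcal F$ be the space of polynomials divisible by $(1-t)^{K+1}$, and let $\mathcal F_N$ consist of those of degree at most $N$.

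**Lemma 6.1.** We have $J_\theta(\mathcal F_N)=J_\theta(\mathcal F)$ for all $\theta\in\Theta'$ in each of the following cases.

1. $\Theta'=\Theta$, and $N$ is large enough in terms of $q,K,D$.
2. $\Theta'$ consists of the integer points of $\Theta$ with entries at most $p$, and $K=D=2p$, $N=10p$.
3. $\Theta'=\{(0,b;c,c):b\ge0,\ c>0\}$, and $K=D=2$, $N=14$.

The maps $J_\theta$ can be very badly conditioned, for example when two levels nearly coincide. We need only strict inequalities, and this keeps the coefficients under control.

**Lemma 6.2.** In each case of Lemma 6.1, let $X\ge2$ and $\theta\in\Theta'\cap([0,X]^q\times[1/X,X]^q)$. There is $\phi\in\mathcal F_N$ with $\|\phi\|_1\le X^{O(1)}$ such that, for all listed $b,c$ and all $(k,l)\in\mathcal I\setminus\{(K,0)\}$,
$$\mathbb E_{b,c}[\phi^{(K)}]>1,\qquad \big|\mathbb E_{b,c}[t^l\phi^{(k)}]\big|<\frac1X\,\mathbb E_{b,c}[\phi^{(K)}].\tag{3}$$

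The leading terms in (3) are all positive, so different mixture components cannot cancel.

**Theorem 6.3.** If $R$ is a sufficiently large power of $\Lambda/\delta$, then $\mathcal C$ contains every $Z\in\mathcal O$ with $\|Z\|_F\le c_0$.

**Running time.** Step 3 is a semidefinite program with $r^{O(1)}$ variables and constraints. Its feasible region is bounded and contains a ball of inverse-polynomial radius (Appendix C.2), so the ellipsoid method solves it in polynomial time (Grötschel et al., 1988). The other steps are linear algebra.

## 7 Subset separability characterizes exact recovery

We now restrict to the uniform face model. Face-Intersect requires each non-singleton face that it uses to have a *center*, a data point in the convex hull of other data points. Random points in high dimensions tend to be in convex position (see Bárány and Füredi, 1988, for the ball), and the simplex is no exception.

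**Proposition 7.1.** Among $n$ independent uniform points in a simplex with $d\ge2$ vertices, the probability that one lies in the convex hull of the others is at most $2n^2e^{-(d-1)/18}$.

For instance, let $S$ be a uniformly random cyclic interval of length $\lfloor r/2\rfloor$ in $[r]$. These $r$ faces are subset-separable. Almost surely, a convex combination representing a data point can use only points drawn from the same face. So with high probability there is no center until $n=e^{\Omega(r)}$.

We measure subset separability by
$$\rho_*=\min_{i\ne j}\Pr[j\in S,\ i\notin S].$$
The faces of positive probability are subset-separable exactly when $\rho_*>0$. In Ge and Zou's model $\rho_*\ge p_{\min}$, and it can be exponentially larger: for a uniformly random half of the vertices, $\rho_*\ge1/4$.

**Theorem 7.2.** Consider the uniform face model with an $\alpha$-robust $W$.

1. If $\rho_*>0$, there is $P=\operatorname{poly}(m,1/\alpha,1/\rho_*)$ with the following property. Given $P$ data points, each moved adversarially by at most $\nu\le1/P$, a polynomial-time algorithm returns a $P\nu$-close estimate with probability at least $0.9$. For $\nu=0$ it returns $W$ and $A$ exactly, up to permutation.
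2. If $\rho_*=0$, then for every $n$ there is an $\alpha/2$-robust $W'$ that is not $\alpha/(10n)$-close to $W$, such that the laws of $n$ noiseless data points from $W$ and $W'$ have total variation distance at most $0.1$.

For the first part, Normal-Span gives an estimate accurate enough to read off the support of each point in a small batch. The points that omit vertex $i$ then span the subspace opposite $i$, even if no two of them share a support.

**Discussion** The dimension and number of the faces are not computational obstacles when the weights on them are Dirichlet with few levels. We do rely on this form of the weights, whereas the deterministic guarantee of Face-Intersect does not. Our polynomials have large degree, and we have not implemented the algorithm. For general real levels, the proof shows that $\omega$ is finite but gives no explicit bound in terms of $q$. Such a bound, and the smallest sufficient order in the uniform face model, remain to be determined.

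## References

- Abdolali, M. and Gillis, N. Simplex-structured matrix factorization: sparsity-based identifiability and provably correct algorithms. *SIAM J. Math. Data Sci.*, 2021.
- Anandkumar, A., Foster, D., Hsu, D., Kakade, S. and Liu, Y.-K. A spectral algorithm for latent Dirichlet allocation. *NIPS*, 2012.
- Anderson, J., Goyal, N. and Rademacher, L. Efficient learning of simplices. *COLT*, 2013.
- Arabshahi, F. and Anandkumar, A. Spectral methods for correlated topic models. *AISTATS*, 2017.
- Awasthi, P. and Vijayaraghavan, A. Towards learning sparsely used dictionaries with arbitrary supports. *FOCS*, 2018.
- Barak, B., Kelner, J. and Steurer, D. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.
- Bárány, I. and Füredi, Z. On the shape of the convex hull of random points. *Probab. Theory Related Fields*, 1988.
- Batenkov, D. Moment inversion problem for piecewise D-finite functions. *Inverse Problems*, 2009.
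- Bhattacharyya, C. and Kannan, R. Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\mathrm{data}))$ time via subset smoothing. *SODA*, 2020.
- Bochnak, J., Coste, M. and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Bréhard, F., Joldes, M. and Lasserre, J.-B. On moment problems with holonomic functions. *ISSAC*, 2019.
- Ge, R. and Zou, J. Intersecting faces: non-negative matrix factorization with new guarantees. *ICML*, 2015. arXiv:1507.02189.
- Grötschel, M., Lovász, L. and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Hardt, M. and Moitra, A. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.
- Huang, K., Fu, X. and Sidiropoulos, N. Anchor-free correlated topic modeling: identifiability and algorithm. *NIPS*, 2016.
- Lasserre, J.-B. and Putinar, M. Algebraic-exponential data recovery from moments. *Discrete Comput. Geom.*, 2015. arXiv:1401.6831.
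- Novikov, D. and Yakovenko, S. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier*, 1999.
- Stewart, G. W. and Sun, J. *Matrix Perturbation Theory*. Academic Press, 1990.
- Williamson, S., Wang, C., Heller, K. and Blei, D. The IBP compound Dirichlet process and its application to focused topic modeling. *ICML*, 2010.

## A The moment order must grow with the number of levels

*Proof of Proposition 3.2.* Let $\mathcal B$ be the set of $\beta\in\{0,\dots,p\}^r$ with exactly one zero entry. Let $\mathcal V$ be the space of polynomials of degree at most $p-1$ on the affine hull of $W$.

The functionals $\mathbb E_\beta$, $\beta\in\mathcal B$, span $\mathcal V^*$. Indeed, suppose they all vanish on $g$. On each face with $r-1$ vertices, $g$ is then orthogonal under the uniform measure to every monomial of degree at most $p-1$, and hence to itself. So $g$ vanishes on $r$ distinct hyperplanes of the affine hull. Since $\deg g<r$, we get $g=0$.

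Thus the linear map from weights in $\mathbb R^{\mathcal B}$ to $\mathcal V^*$ is onto. It depends continuously on the vertices, so nearby it has a continuous right inverse. Give $W$ equal weights, and let $W'$ be a slightly shrunken copy of $W$. Some nearly equal weights on $W'$ give the same element of $\mathcal V^*$. They are positive, and they sum to 1 because $1\in\mathcal V$. ∎

## B Detailed analysis for ruling out false normals

*Proof of Lemma 5.1.* We work in the coordinates $a$. Put $\partial=\partial_i-\partial_j$, $T=a_ia_j\partial$ and $w=\beta_ja_i-\beta_ia_j$. We use the classical Stein identity
$$\mathbb E_\beta[Tf]=\mathbb E_\beta[wf],\tag{4}$$
which remains true when $\beta$ has zero entries. To check it, take $f=a^\kappa$. By (1), both sides equal $(\kappa_i\beta_j-\kappa_j\beta_i)\,\mathbb E_\beta[a^\kappa]/(|\beta|+|\kappa|)$.

Since $T$ is a derivation, (4) gives $\mathbb E_\beta[g\,Tf]=\mathbb E_\beta[f\,(w-T)g]$. Define $P_0=1$ and $P_{k+1}=(w-T)P_k$. These are polynomials in $a_i,a_j,\beta_i,\beta_j$, and by induction
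$$\mathbb E_\beta[T^kf]=\mathbb E_\beta[P_kf].\tag{5}$$

We eliminate $\beta$ by an ascending chain argument, a standard way to derive scalar differential equations (see Novikov and Yakovenko, 1999). Let $\mathcal R=\mathbb Q[a_i,a_j,b_1,\dots,b_q,c_1,\dots,c_q]$. The $\mathcal R$-module
$$\mathcal R[\beta_i,\beta_j]\Big/\Big(\prod_{l=1}^q(\beta_i-b_l),\ \prod_{l=1}^q(\beta_j-c_l)\Big)$$
is finitely generated, hence Noetherian. The submodules generated by $P_0,\dots,P_k$ therefore stabilize. So for some even $K\ge2$ we have $P_K=\sum_{k<K}g_kP_k$ in this module, with $g_k\in\mathcal R$. This identity depends only on $q$.

Substitute all levels of $i$ for the $b_l$ and all levels of $j$ for the $c_l$, repeating values if necessary. Define
$$L_{ij}f=T^Kf-\sum_{k<K}T^k(g_kf).$$
By (5), $\mathbb E_\beta[L_{ij}f]=0$ for every possible $\beta$. The symbol is $\tau_{ij}^K$. The coefficients are fixed polynomials in the levels, which gives the norm bound. Finally, $L_{ij}\in\mathcal L$ once $D$ is a large enough even constant.

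*A single nonzero level.* Let the nonzero levels of $i$ and $j$ be $b$ and $c$, and take $L_{ij}=(T-ca_i+ba_j)T$. The polynomial $L_{ij}f$ is divisible by $a_ia_j$, so its mean is zero when $\beta_i\beta_j=0$. Otherwise apply (4) to $Tf$. The operator raises degree by 2, so $K=D=2$ works.

*Integer levels.* Take $K=2p$ and $L_{ij}f=\partial^{K-1}\big((a_ia_j)^K\partial f\big)$. This raises degree by $K$, has symbol $\tau_{ij}^K$, and is again divisible by $a_ia_j$. If $\beta_i\beta_j>0$, condition on the coordinates other than $i,j$. The point then lies on a segment in direction $e_i-e_j$, with density proportional to $a_i^{\beta_i-1}a_j^{\beta_j-1}$. This density has degree at most $K-2$. Integrating by parts $K-1$ times produces no boundary terms and gives zero. ∎

*Proof of Theorem 5.2.* For every cubic $\tau$ we have
$$|\tilde{\mathbb E}[\tau]|\le\tilde{\mathbb E}[\tau^K]^{1/K}.\tag{6}$$
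Indeed, since $3K\le2K+D$, the numbers $\mu_k=\tilde{\mathbb E}[\tau^{2k}]$ are defined and non-negative for $k\le K/2$. Cauchy–Schwarz gives $\tilde{\mathbb E}[\tau]^2\le\mu_1$ and $\mu_k^2\le\mu_{k-1}\mu_{k+1}$. As $\mu_0=1$, it follows that $\mu_{K/2}\ge\mu_1^{K/2}$.

By (C1) and (2), every annihilator $L\in\mathcal L$ satisfies $|\tilde{\mathbb E}[\sigma_L]|\le2\delta\|L\|_1$, with the norm taken in the coordinates $y$. Lemma 5.1 and (6) give $|\tilde{\mathbb E}[\tau_{ij}]|\le\Lambda^{O(1)}\delta^{1/K}$.

Let $\ell=\sum_ka_k$. The operator $((1-\ell)a_i)^K\partial_i^K$ lies in $\mathcal L$, and it is an annihilator because $\ell=1$ on the simplex. So the same bound holds for $|\tilde{\mathbb E}[(1-\ell)a_i\xi_i]|$. By (C2), $|\tilde{\mathbb E}[a_i\langle a,\xi\rangle]|\le\Lambda^{O(1)}\delta$. The polynomial identity
$$a_i\xi_i=\sum_{j\ne i}\tau_{ij}+a_i\langle a,\xi\rangle+(1-\ell)a_i\xi_i$$
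now gives $|\tilde{\mathbb E}[a_i\xi_i]|\le\Lambda^{O(1)}\delta^{1/K}$. This proves the theorem, since $Z$ differs from an element of $\mathcal O$ by $\sum_i\tilde{\mathbb E}[a_i\xi_i]\,u_iv_i^\top$. ∎

## C Detailed analysis for finding the true normals

### C.1 Test polynomials in one variable

*Proof of Lemma 6.1.* *Case 1.* By (1), for fixed $\phi$ the entries of $J_\theta(\phi)$ are rational functions of $\theta$ whose denominators are positive on $\Theta$. Taking minors and clearing denominators shows that
$$Y_{N,k}=\{\theta\in\Theta:\dim J_\theta(\mathcal F_N)\le k\}$$
is the intersection of $\Theta$ with an algebraic set. For fixed $k$ these sets decrease with $N$, so they stabilize by Hilbert's basis theorem. Only $k\le q^2|\mathcal I|$ matters, so one $N$ works for all $k$. Beyond this $N$, the dimension of $J_\theta(\mathcal F_N)$ does not grow at any $\theta$.

For the other cases, write $\phi\in\mathcal F$ as
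$$\phi=(1-t)^{K+1}\psi_0+\phi_1,\qquad \phi_1=\big(t(1-t)\big)^{K+1}\psi,\qquad \deg\psi_0\le K.$$
The first term already lies in $\mathcal F_N$. The entries of $J_\theta(\phi_1)$ with $b=0$ vanish. For $b>0$, integration by parts has no boundary terms, so the $(k,l)$ entry is a constant times
$$\int_0^1\phi_1(t)\,\frac{d^k}{dt^k}\Big(t^{l+b-1}(1-t)^{c-1}\Big)\,dt.\tag{7}$$

*Case 2.* The derivative in (7) is a polynomial of degree at most $l-k+2p-2\le6p-2$. Replace $\psi$ by its orthogonal projection onto polynomials of this degree, for the weight $(t(1-t))^{K+1}$. This preserves (7), and now $\deg\phi\le2K+2+6p-2=10p$.

*Case 3.* The integrand in (7) is $\psi\,t^b(1-t)^c$ times a polynomial of degree at most $l-k+4\le8$. Project $\psi$ onto polynomials of degree at most 8, for the weight $t^b(1-t)^c$. Now $\deg\phi\le14$. ∎

*Proof of Lemma 6.2.* For $\phi=(1-t)^n$ with $n>K$,
$$\mathbb E_{b,c}[t^l\phi^{(k)}]=(-1)^k\frac{n!}{(n-k)!}\cdot\frac{(b)_l\,(c)_{n-k}}{(b+c)_{n-k+l}}.$$
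For fixed $b\ge0$ and $c>0$, this is $O(n^{k-l-b})$ as $n\to\infty$. For $(k,l)=(K,0)$ it is positive and of exact order $n^{K-b}$. All other pairs have $k-l<K$. Hence, for each $\theta$ and $X$, a positive multiple of some $(1-t)^n$ satisfies (3). By Lemma 6.1, so does some $\phi\in\mathcal F_N$.

The inequalities are strict and continuous in $\theta$, so the same $\phi$ works in a neighborhood of $\theta$. The set $\Theta'_X=\Theta'\cap([0,X]^q\times[1/X,X]^q)$ is compact. Therefore
$$F(X)=\sup_{\theta\in\Theta'_X}\ \inf\{\|\phi\|_1:\phi\in\mathcal F_N\text{ satisfies (3)}\}$$
is finite. It is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line is eventually bounded by a power of its argument (Bochnak et al., 1998, §2.6). Hence $F(X)+1\le X^{O(1)}$ for all $X\ge2$. ∎

### C.2 From one variable to the simplex

*Proof of Theorem 6.3.* Fix $i\ne j$. Take $\phi$ from Lemma 6.2 for the levels of $i$ and the nonzero levels of $j$, with $X\ge2B$ to be chosen. Put
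$$s=a_i+a_j,\qquad t=a_i/s,\qquad \bar a=a+a_i(e_j-e_i),\qquad f_0=s^N\phi(t).$$
Then $f_0$ is a form of degree $N$ in $a_i,a_j$ that is divisible by $a_j^{K+1}$. So if $\beta_j=0$, we have $Lf_0=0$ almost surely for every $L\in\mathcal L$. If $\beta_j>0$, the Gamma representation shows that, given $\beta$, the variable $t\sim\mathrm{Beta}(\beta_i,\beta_j)$ is independent of $\bar a\sim\mathrm{Dir}(\beta+\beta_i(e_j-e_i))$.

*The leading term.* We have $\partial_i=\partial_s+\frac{1-t}{s}\partial_t$ and $\partial_j=\partial_s-\frac ts\partial_t$. If $\gamma$ is supported on $\{i,j\}$, induction gives
$$\partial^\gamma f_0=s^{N-|\gamma|}\sum_{k\le|\gamma|}p_k(t)\phi^{(k)}(t),\qquad \deg p_k\le k,\qquad p_{|\gamma|}=(1-t)^{\gamma_i}(-t)^{\gamma_j}.$$
For other $\gamma$ the derivative is zero. Also, $a^\kappa$ equals $t^{\kappa_i}(1-t)^{\kappa_j}$ times a monomial in $\bar a$. So for $L=a^\kappa\partial^\gamma\in\mathcal L$,
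$$Lf_0=\sum_{(k,l)\in\mathcal I}t^l\phi^{(k)}(t)\,G_{kl}(\bar a),\qquad G_{K0}=s^{N-K}\sigma_L(\bar a,e_i),$$
and every $G_{kl}$ is $O(1)$ on the simplex.

Let $h(\beta)=\mathbb E_{\beta_i,\beta_j}[\phi^{(K)}]$ if $\beta_j>0$, and $h(\beta)=0$ otherwise. Conditional independence and (3) give
$$\mathbb E[Lf_0]=\mathbb E\big[h\,s^{N-K}\sigma_L(\bar a,e_i)\big]+O(\mathbb E[h]/X).$$
Put $z=\mathbb E[h\,s^{N-K}]$. When $\beta_j>0$ we have $\mathbb E_\beta[s]\ge1/(rB^2)$, so Jensen's inequality gives
$$z\ge(rB^2)^{-N}\mathbb E[h]\ge(rB^2)^{-N}\rho.$$
Let $f=f_0/z$, and let $\mathbb E^*$ be expectation under the law of $(\beta,\bar a)$ reweighted by $h\,s^{N-K}/z$. For every monomial operator, in either system of coordinates,
$$\big|\mathbb E[Lf]-\mathbb E^*[\sigma_L(\bar a,e_i)]\big|\le\Lambda^{O(1)}/X.\tag{8}$$
Choose $X=\Lambda^{O(1)}/\delta$ so that this is at most $\delta/4$. Then $\|f\|_1\le(\Lambda/\delta)^{O(1)}$.

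*Isolating vertex $j$.* Under $\mathbb E^*$ and given $\beta$, the vector $\bar a$ has law $\mathrm{Dir}(\beta')$. Here $\beta'_i=0$ and $\beta'_j=\beta_i+\beta_j+N-K\ge1$, and the other entries agree with $\beta$. Define
$$\chi=\bar a_j-\frac{\beta'_j}{|\beta'|+1}\in[-1,1].$$
By (1),
$$\mathbb E^*[\chi\,\bar a\mid\beta]=\frac{\beta'_j}{|\beta'|(|\beta'|+1)}\,e_j.$$

Let $\varsigma$ be a random sign with conditional mean $\chi$ given $(\beta,\bar a)$. Let $\tilde{\mathbb E}$ be the true expectation over $(a,\xi)=(\bar a,\varsigma e_i)$. Since $K$ is even, the sign does not affect any symbol. So (8) and (2) give (C1) with $\delta/2$ in place of $\delta$. Constraint (C2) holds with zero error because $\bar a_i=0$. Constraint (C3) holds with $R/2$ in place of $R$ when $R$ is a large enough power of $\Lambda/\delta$. Finally,
$$\tilde{\mathbb E}[\zeta y^\top]=c_{ij}\,u_iv_j^\top,\qquad c_{ij}\ge(rB+N+1)^{-2}.$$
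Replacing $\varsigma$ by $-\varsigma$ gives the negative of this matrix.

*Taking convex combinations.* Write $Z\in\mathcal O$ as $\sum_{i\ne j}z_{ij}u_iv_j^\top$. Then $|z_{ij}|=|v_i^\top Zu_j|\le2\|Z\|_F/\alpha$. If $\|Z\|_F\le c_0$, we get $\sum|z_{ij}|\le\min c_{ij}$, so $Z\in\mathcal C$ by convexity. ∎

The solution just constructed satisfies (C1)–(C3) with slack. Mix its $\tilde{\mathbb E}$ with an inverse-polynomial multiple of the standard Gaussian expectation, whose moment matrix has smallest eigenvalue at least $r^{-O(1)}$. This gives a ball of inverse-polynomial radius in the feasible region, as needed for the running time.

## D Finding the vertices

*Proof of Theorem 4.1.* Choose $K,D$ by Lemma 5.1 and $N$ by Lemma 6.1. Since $\deg Lf\le N+D$, only moments up to order $N+D$ are used. This order is $14+2=16$ for a single nonzero level and $10p+2p=12p$ for integer levels. The uniform face model is the case $p=1$.

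We choose $\delta$ first, then $R$ by Theorem 6.3, and then the moment accuracy $\eta$.

*Dimension reduction.* By (1),
$$\mathbb E[aa^\top]\succeq\frac{\rho}{B(rB+1)^2}\,I.$$
So $\mathbb E[xx^\top]$ has rank $r$, and its nonzero eigenvalues are at least $\Lambda^{-O(1)}$. The Davis–Kahan theorem (Stewart and Sun, 1990) gives $\|(I-UU^\top)W^\top\|\le\Lambda^{O(1)}\eta$. The moments of $y$ are linear combinations of those of $x$, with error at most $\Lambda^{O(1)}\eta$. Thus (2) holds for $\eta\le\delta/(R\Lambda^{O(1)})$.

*The residual.* With probability at least $0.99$ we have $\|G\|_F\le10r$, and so $\|H\|_F\le c_0\le1$. Use subscripts for orthogonal projections, and let $Z$ be the matrix found in Step 3. Theorem 6.3 gives $H_{\mathcal O}\in\mathcal C$, so
$$\|H_{\mathcal O}-Z_{\mathcal O}\|_F^2+\|H_{\mathcal D}-Z_{\mathcal D}\|_F^2\le\|H_{\mathcal D}\|_F^2+\delta.$$
Hence $\|H_{\mathcal O}-Z_{\mathcal O}\|_F^2\le2\|Z_{\mathcal D}\|_F+\delta$. By Theorem 5.2,
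$$\|(H-Z)-H_{\mathcal D}\|_F\le\Lambda^{O(1)}\delta^{1/(2K)}.\tag{9}$$

*The eigenvectors.* This step follows the usual analysis of Jennrich's algorithm. Write $H_{\mathcal D}=V\operatorname{diag}(\lambda)V^{-1}$. The functional $\lambda_i-\lambda_j$ equals 1 on the matrix $v_iu_i^\top\in\mathcal D$, whose norm is at most $2/\alpha$. So $\lambda_i-\lambda_j$ is Gaussian with standard deviation at least $c_0\alpha/(20r)$. With probability at least $0.99$, all gaps are at least $g=c_0\alpha/(2000r^3)$.

By (9), $V^{-1}(H-Z)V=\operatorname{diag}(\lambda)+E$ with $\|E\|\le\Lambda^{O(1)}\delta^{1/(2K)}$. Take $\delta$ so small that $r\|E\|<g/4$. Gershgorin's theorem then places exactly one eigenvalue within $g/4$ of each $\lambda_j$, and it is real because the matrix is real. The $k$-th coordinate of its unit eigenvector is at most $2\|E\|/g$ in absolute value for $k\ne j$, by the eigenvector equation. So $H-Z$ has an eigenvector within $\Lambda^{O(1)}\delta^{1/(2K)}$ of each $v_j$.

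*The scale.* The vector $u=\sum_iu_i$ satisfies $\langle u,v_j\rangle=1$ and $\langle u,y\rangle=1$. Hence $u=\mathbb E[yy^\top]^{-1}\mathbb E[y]$, and Step 4 computes it to error $\Lambda^{O(1)}\eta$. The final error is therefore $\Lambda^{O(1)}(\delta^{1/(2K)}+\eta)$. This is at most $\epsilon$ when $\delta$ is a sufficiently large power of $\epsilon/\Lambda$. ∎

*Proof of Corollary 4.2.* There are $m^{O(1)}$ moments to estimate. In setting 1, use empirical moments and Hoeffding's inequality, noting that monomials of degree at most $\omega$ are $O(1)$-Lipschitz on the ball of radius 2.

In setting 2, let $\hat x$ be an observation and let $g'\sim N(0,\Sigma)$ be independent of it. The Hermite polynomial $\mathbb E_{g'}[(\hat x+\sqrt{-1}\,g')^\kappa]$ has mean $\mathbb E[x^\kappa]$ and variance at most $(2+\|\Sigma\|)^{O(1)}$. Apply Chebyshev's inequality.

In setting 3, the indicator that the first $k$ words are $i_1,\dots,i_k$ has mean $\mathbb E[x_{i_1}\cdots x_{i_k}]$. Apply Hoeffding's inequality. ∎

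## E Detailed analysis for the uniform face model

*Proof of Proposition 7.1.* Let $x,x'$ be independent uniform points of the standard simplex. Put $h=\lceil d/2\rceil$, and let $I$ index the $h$ largest coordinates of $x$. The decreasing rearrangement of $x$ is uniform on the simplex with vertices $\mathbf 1_{[k]}/k$, $k\le d$. Let $z$ be its barycentric coordinates there, and put $Z=z_1+\dots+z_h$. Then
$$\sum_{k\in I}x_k=\sum_kz_k\min(1,h/k)\ge(1+Z)/2.$$
Both $Z$ and $Y=\sum_{k\in I}x'_k$ are distributed as the $h$-th smallest of $d-1$ uniform variables on $[0,1]$. Hoeffding's inequality bounds each of $\Pr[Z\le1/3]$ and $\Pr[Y\ge2/3]$ by $e^{-(d-1)/18}$. Outside these events, the sum over $I$ is strictly larger at $x$ than at $x'$. Since $I$ depends only on $x$, a union bound over ordered pairs finishes the proof. ∎

*Proof of Theorem 7.2, part 1.* By (1), for every $i$,
$$\mathbb E[\mathbf 1_{i\notin S}\,aa^\top]\succeq\frac{\rho_*}{r^2}(I-e_ie_i^\top).$$
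Set aside $n_0=\operatorname{poly}(r,1/\rho_*)$ points with weight matrix $A_0$. Let $A_i$ consist of the rows of $A_0$ whose $i$-th entry is zero. By Hoeffding's inequality applied entrywise, with probability at least $0.99$,
$$A_i^\top A_i\succeq\frac{n_0\rho_*}{2r^2}(I-e_ie_i^\top)\quad\text{for all }i.\tag{10}$$
A nonzero weight either equals 1 or has density at most $r$. So with probability at least $0.99$, every nonzero entry of $A_0$ is at least $\eta=1/(100n_0r^2)$.

*Supports.* The model is a $(2,1,\rho_*)$-mixture. Apply Corollary 4.2 to the other points, with $\epsilon=\alpha\eta/(20r)$, and order the rows of $W$ to match $\hat W$. We may assume $\nu\le\epsilon$. Then $\sigma_r(\hat W)\ge\alpha/2$, and every observed point $\hat x$ satisfies
$$\|(\hat W^\top)^+\hat x-a\|\le2(\epsilon+\nu)/\alpha<\eta/2.$$
Thresholding at $\eta/2$ recovers the zero pattern of $A_0$.

*Subspaces.* By (10), $A_iW$ has row space $Q_i=\operatorname{span}\{W^k:k\ne i\}$, and its nonzero singular values are at least $\alpha\sqrt{n_0\rho_*/2}/r$. We observe this matrix with spectral error at most $\sqrt{n_0}\,\nu$. By Wedin's theorem (Stewart and Sun, 1990), its top $r-1$ right singular vectors give $Q_i$ to error $O(r\nu/(\alpha\sqrt{\rho_*}))$.

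*Intersections.* We intersect subspaces in the manner of Ge and Zou. The matrix $\sum_{i\ne j}P_{Q_i^\perp}$ annihilates $W^j$, and its other eigenvalues are at least $\alpha^2/r$. To see this, write a unit vector $z\perp W^j$ as $W^\top c+z'$, with $z'$ orthogonal to all rows of $W$. Then $\|P_{Q_i^\perp}z\|^2\ge\alpha^2c_i^2+\|z'\|^2$. Also, $W^\top c$ is the projection of $\sum_{i\ne j}c_iW^i$ onto $(W^j)^\perp$, so $\|W^\top c\|^2\le r\sum_{i\ne j}c_i^2$. Summing over $i\ne j$ proves the claim. The bottom eigenvector of the estimated matrix therefore gives a unit vector $W^j/\lambda_j$, where $\alpha\le|\lambda_j|\le1$, to error $\operatorname{poly}(r,1/\alpha,1/\rho_*)\,\nu$.

*Scales.* In the basis $W^j/\lambda_j$, the batch has coordinate matrix $A_0\operatorname{diag}(\lambda)$. The vector $(1/\lambda_j)_j$ is the unique solution of $A_0\operatorname{diag}(\lambda)z=\mathbf 1$. Averaging (10) over $i=1,2$ gives $A_0^\top A_0\succeq n_0\rho_*I/(4r^2)$. So the least-squares problems for the coordinates and for the scales are both polynomially conditioned, and the final error is $\operatorname{poly}(r,1/\alpha,1/\rho_*)\,\nu$.

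When $\nu=0$, every step after finding the supports can be done exactly by Gaussian elimination, and $A=MW^+$. ∎

*Proof of Theorem 7.2, part 2.* There are $i\ne j$ such that every face of positive probability that contains $j$ also contains $i$. We use the perturbation from Ge and Zou's minimal-volume argument. With $h=1/(10n)$, obtain $W'$ by replacing $W^j$ with $(1-h)W^j+hW^i$.

Then $\sigma_r(W')\ge(1-\sqrt2h)\alpha\ge\alpha/2$, and the new row is at distance at least $\sqrt2h\alpha$ from every row of $W$. Faces omitting $j$ are unchanged. Each face of positive probability containing $j$ is replaced by a subset of itself of relative volume $1-h$. So the laws of one data point differ by at most $h$ in total variation, and the laws of $n$ points differ by at most $nh=0.1$. ∎
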